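\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Exact Competitive Ratio of Online Optimization\\ with Feedback Delay and Nonlinear Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization with $m$-strongly convex, $l$-smooth hitting costs that are revealed $k$ rounds late, and a switching cost that depends nonlinearly on the last $p$ actions. Pan, Shi, Lin and Wierman proved a competitive ratio that grows like $(l+2p^2L^2)^k$, where $L$ bounds the Lipschitz constant in each past action. We determine the optimal ratio exactly, as a function of $m$, $l$, $k$ and the sum $\alpha\le pL$ of the Lipschitz constants. It is attained by an explicit algorithm that takes one proximal step per round. The ratio is at most linear in $l$. As $k$ grows it is $\Theta(1)$ for $\alpha<1$, $\Theta(k^2)$ for $\alpha=1$, and $\Theta(\alpha^{2k})$ for $\alpha>1$. We also find the optimal ratio for each individual linear switching cost, disprove a conjecture of Senapati and Vaze, and obtain optimal policies for a class of nonlinear control problems.
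\end{abstract}

\section{Introduction}

This paper asks how much an online learner loses by seeing its costs late. In round $t$ the learner chooses $y_t\in\mathbb R^d$. It pays a hitting cost $f_t(y_t)$, which it learns $k$ rounds later, and a switching cost $\frac12\|y_t-\delta(y_{t-1},\dots,y_{t-p})\|^2$. The known map $\delta$ says where the system would drift if left alone, so the switching cost measures control effort. Pan, Shi, Lin and Wierman \cite{pan} introduced this model to describe tracking over a slow communication link.

Their main theorem concerns $m$-strongly convex, $l$-smooth hitting costs and a map $\delta$ that is $L$-Lipschitz in each argument. It states that their algorithm, Iterative Regularized Online Balanced Descent (iROBD), has competitive ratio
\begin{equation}\label{e.old}
O\left((l+2p^2L^2)^k\max\left\{\frac1\lambda,\frac{m+\lambda}{m+(1-p^2L^2)\lambda}\right\}\right)
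\end{equation}
for any $\lambda>0$ that makes the last denominator positive. For $\delta=\alpha y_{t-1}$ with $\alpha>1$, they prove the lower bound $m(\alpha^{2k}-1)/(\alpha^2-1)$.

These results leave two gaps. First, the quotient of the upper and lower bounds is exponential in $k$. They do not tell us whether $l$ and $p$ belong in the base, or whether delay is exponentially costly for nonlinear maps that do not expand distances. Second, the dependence on the curvature is unsettled even for $k=1$ and $\delta=y_{t-1}$. With gradient feedback, Senapati and Vaze \cite{sv} place the optimal ratio between $\Omega(l/\sqrt m)$ and $O(l/m)$ for $m\le1\le l$, and conjecture that the upper bound is tight.

\subsection{Contributions}

We close both gaps. Let $\alpha$ be the sum of the Lipschitz constants of $\delta$ in its $p$ arguments. We show that the optimal competitive ratio over all such maps is exactly $1+\beta_k$, where
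\begin{equation}\label{e.beta}
\beta_k=\max_{(x_0,\dots,x_k)\in\mathbb R^{k+1}\setminus\{0\}}\
\frac{l\sum_{j=1}^k x_j^2+Sx_k^2}{Px_0^2+\sum_{j=1}^k(x_j-\alpha x_{j-1})^2}
\end{equation}
and $P,S$ are the unique positive solutions of
\begin{equation}\label{e.PS}
P=m+\frac{P}{\alpha^2+P},\qquad S=\frac{\alpha^2(l+S)}{1+l+S}.
\end{equation}
This holds in every dimension, for every $p$, and for every $k\ge0$ (Theorem~\ref{t.main}). The worst map is linear with one step of memory. Thus, for a given $\alpha$, nonlinearity and memory cost nothing.

The upper bound comes from a new algorithm, Staggered Proximal Averaging (SPA). It maintains one trajectory for each delay from $0$ to $k$ and couples them through weighted averages. With suitable weights, the analysis reduces to an inequality about a single round, and the errors that compound in the proof of \eqref{e.old} never arise. A gradient-based version of SPA disproves the conjecture of \cite{sv} (Corollary~\ref{c.grad}).

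Two further results use more information about $\delta$ than the number $\alpha$. For each linear $\delta$ we find the exact optimal ratio (Theorem~\ref{t.linear}). For each prescribed list of Lipschitz constants we find the order of growth in $k$ (Theorem~\ref{t.profile}). Its base is less than $(1+L)^2$, however large $p$ is.

\section{Model and Preliminaries}

Fix $0<m\le l$ and integers $d,p\ge1$ and $k\ge0$. The hitting costs $f_1,\dots,f_T:\mathbb R^d\to\mathbb R_{\ge0}$ are $m$-strongly convex with $l$-Lipschitz gradients. Let $v_t$ be the minimizer of $f_t$. A \emph{trajectory} is a sequence $x_1,\dots,x_T\in\mathbb R^d$, preceded by $p$ given initial points that all trajectories share. To avoid factors of $\frac12$, we write
\[
F_t=2f_t,\qquad \delta_t(x)=\delta(x_{t-1},\dots,x_{t-p}),\qquad w_t(x)=x_t-\delta_t(x),
\]
and work with twice the total cost,
\[
J(x)=\sum_{t=1}^T\left(F_t(x_t)+\|w_t(x)\|^2\right).
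\]
In round $t$ the learner receives $f_{t-k}$, if $t>k$, and then chooses $y_t$. It is \emph{$c$-competitive} if $J(y)\le c\min_xJ(x)$ on every instance. For a randomized learner we use $\mathbb E J(y)$. Actions range over $\mathbb R^d$, as in the algorithm and proofs of \cite{pan}. Constraints are treated in Section~\ref{s.ext}.

The learner of \cite{pan} is also told the shape $h_t=f_t(\cdot+v_t)$ in round $t$. Our algorithms do not use this information. Our lower bounds hold even if $T$ and all the shapes are announced at the start.

We say that $\delta$ has \emph{gain at most $\alpha$}, where $\alpha>0$, if for every $T$ and all trajectories $x,x'$,
\begin{equation}\label{e.gain}
\sum_{t=1}^T\|\delta_t(x)-\delta_t(x')\|^2\le\alpha^2\sum_{t=1}^T\|x_t-x'_t\|^2 .
\end{equation}
The hypothesis of \cite{pan} is that $\delta$ is $L_i$-Lipschitz in its $i$th argument. It gives $\|\delta_t(x)-\delta_t(x')\|\le\sum_iL_i\|x_{t-i}-x'_{t-i}\|$. By Minkowski's inequality, \eqref{e.gain} then holds with $\alpha=\sum_iL_i\le pL$, where $L=\max_iL_i$.

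Each equation in \eqref{e.PS} is a quadratic with one positive and one negative root. We put
\[
R(z)=\frac{z}{\alpha^2+z},\qquad C_0=\frac1{R(P)}=1+\frac{\alpha^2}{P},
\]
and use \eqref{e.PS} in the form
\begin{equation}\label{e.PS2}
R(P)=P-m,\qquad \frac{\alpha^2}{S}-\frac1{l+S}=1 .
\end{equation}
For $\alpha=pL$, the maximum in \eqref{e.old} is smallest at $\lambda=R(P)$, where both of its terms equal $C_0$.

\begin{example}[Speed tracking]
In the drone example of \cite{pan}, $f_t(y)=\frac12(y-v_t)^2$ and $\delta(y)=y-g(y)$, where $g$ models gravity and drag. Suppose that $0\le g'\le2$, so that we may take $m=l=\alpha=1$. Then \eqref{e.old} grows like $3^k$. By Corollary~\ref{c.size} below, SPA is $(k+1)^2$-competitive for all $k\ge1$.
\end{example}

\subsection{Related Work}

Dimension-free guarantees without delay began with Online Balanced Descent \cite{cgw,gw}. Goel, Lin, Sun and Wierman \cite{glsw} introduced its regularized form, ROBD, and proved it optimal for strongly convex costs and $\delta=y_{t-1}$. ROBD achieves the ratio $C_0$ for linear memory \cite{shi} and, with $\alpha=pL$, for nonlinear memory \cite{pan}. The matching lower bounds use arbitrarily steep costs, so they do not settle the case of finite $l$. More recently, He, Yang, Jiang and Zhang \cite{he} found the exact ratio under quadratic growth, improving on \cite{zjly}. Their setting has $k=0$ and $\delta=y_{t-1}$.

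A delay of one round was studied in \cite{shi,sv}, and longer delays in \cite{pan}. For $\delta=y_{t-1}$ only, \cite{pan} also gives a polynomial bound. It is stated as $O(k^3)$, although the estimates there sum to $O(k^2)$. Later work on delay and switching costs \cite{yang,qiu} bounds dynamic regret. To our knowledge, \eqref{e.old} is still the best competitive ratio for the general model.

In linear-quadratic control, Yu et al.\ \cite{yu} study the effect of delay, and Goel and Hassibi \cite{gh} construct controllers with optimal competitive ratio. Sabag, Lale and Hassibi \cite{slh} reduce that problem to a Nehari problem and express the ratio as one plus a largest eigenvalue. Formula \eqref{e.beta} has the same form. Their method requires linear dynamics and a known quadratic cost.

We borrow several ideas. The completion of squares behind the map $R$ comes from the analysis of ROBD. Trajectories indexed by delay appear in the analysis of iROBD, though they are not averaged there. Adding multiples of \eqref{e.gain} to a cost is the multiplier method of robust control \cite{mr}. Our hard instances combine the flat-then-steep costs of \cite{glsw,shi} with the blind period of \cite{pan}. The upper bound in Theorem~\ref{t.linear} is a convex analogue of the proof of Arveson's distance formula by one-step extensions \cite{arveson,parrott}.

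\section{An Optimal Algorithm}

Write $\beta=\beta_k$, $\gamma=1+\beta$ and $\theta=l/\beta$. The weights of SPA come from the recursion
\begin{equation}\label{e.rec}
P_0=P,\qquad r_j=R(P_j),\qquad P_{j+1}=r_j-\theta\qquad(0\le j<k).
\end{equation}
The following lemma is proved in Appendix~\ref{a.weights}.

\begin{lemma}\label{l.weights}
$P_0>P_1>\dots>P_k=S/\beta>0$.
\end{lemma}

Put $\Delta_j=P_j-P_{j+1}$ for $j<k$, and $\Delta_k=P_k$. These numbers are positive, and $\sum_{i=j}^k\Delta_i=P_j$.

Suppose first that $k\ge1$. SPA maintains trajectories $a^0,\dots,a^k$ and plays $y=a^k$. The point $a^j_t$ depends only on $f_1,\dots,f_{t-j}$. Each trajectory predicts a position for round $t$, and we average these predictions:
\[
z_t^j=\delta_t(a^j),\qquad \bar z_t^j=\frac1{P_j}\sum_{i=j}^k\Delta_iz_t^i .
\]
The updates are
\begin{align}
a_t^0&=\argmin_x\ f_t(x)+\tfrac\theta2\|x-y_t\|^2,\label{e.a0}\\
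a_t^j&=\big(r_{j-1}\bar z_t^{j-1}-r_j\bar z_t^j\big)/\Delta_j\qquad(1\le j<k),\label{e.aj}\\
y_t=a_t^k&=\bar z_t^{k-1}.\label{e.ak}
\end{align}

\begin{algorithm}[ht]
\caption{Staggered Proximal Averaging (SPA), for $k\ge1$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Receive $f_{t-k}$ if $t>k$
\FOR{$j=0$ {\bfseries to} $k$}
\STATE If $t-k+j\ge1$, compute $a^j_{t-k+j}$ from \eqref{e.a0}--\eqref{e.ak}
\ENDFOR
\STATE Play $y_t=a_t^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} computes $a^j_\tau$ in round $\tau+k-j$, when all its inputs are available. For $j=0$ the inputs are $f_\tau$ and $y_\tau$. For $j\ge1$ they are points $a^i_{\tau'}$ with $i\ge j-1$ and $\tau'<\tau$. Of these, $a^{j-1}_{\tau-1}$ comes from the preceding pass of the inner loop, and the others from earlier rounds. With running sums, a round takes one proximal step, $k+1$ evaluations of $\delta$ and $O(k)$ vector operations.

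For $k=0$, let $\sigma=R(P)/(P+\theta)$. In this case SPA plays
\begin{equation}\label{e.k0}
y_t=a^0_t=\sigma\delta_t(y)+(1-\sigma)\hat a_t,\qquad
\hat a_t=\argmin_x\ f_t(x)+\tfrac{\theta\sigma}2\|x-\delta_t(y)\|^2 .
\end{equation}

\subsection{Main Result: The Exact Ratio for Nonlinear Switching Cost}

\begin{theorem}\label{t.main}
Let $0<m\le l$, $\alpha>0$, $k\ge0$ and $d,p\ge1$, and define $\beta_k$ by \eqref{e.beta}.
\begin{enumerate}
\item[(a)] If $\delta$ has gain at most $\alpha$, and in particular if $\sum_iL_i\le\alpha$, then SPA is $(1+\beta_k)$-competitive.
\item[(b)] If $\delta_t(y)=\alpha y_{t-1}$, then no deterministic or randomized algorithm has competitive ratio less than $1+\beta_k$.
\end{enumerate}
\end{theorem}

The number $\beta_k$ is a generalized eigenvalue of a pair of tridiagonal matrices. The next corollary, proved in Appendix~\ref{a.size}, gives its size in all parameters at once. Let $G_k(z)=\sum_{j=0}^{k-1}z^j$.

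\begin{corollary}\label{c.size}
We have $\beta_0=S/P$ and $\beta_1=(l+S)C_0$. For every $k$,
\[
\frac{\Gamma_k}{19}\le\beta_k\le\Gamma_k,\qquad\text{where}\quad
\Gamma_k=l\,G_k(\alpha)^2+\Big(S+\frac{l\alpha^2}P\Big)G_k(\alpha^2)+\frac SP\,\alpha^{2k}.
\]
In particular,
\begin{equation}\label{e.simple}
1+\beta_k\le C_0\left(l\,G_k(\alpha)^2+G_{k+1}(\alpha^2)\right).
\end{equation}
\end{corollary}

To compare with \eqref{e.old}, take $\alpha=pL$ and the best $\lambda$. Both bounds then contain the factor $C_0$. The factor $(l+2\alpha^2)^k$ is replaced by one that is linear in $l$, and of order $1$, $k^2$ or $\alpha^{2k}$ in $k$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

The theorem also improves the known bound without delay. Since $S<\alpha^2$, the ratio $1+S/P$ is less than $C_0$ for every finite $l$, and it tends to $C_0$ as $l\to\infty$. For $\alpha=1$ we have $P\ge\sqrt m$ and $S\le\min\{1,\sqrt l\}$, so the ratio is at most $1+\sqrt{l/m}$. It stays bounded as $m\to0$ with $l/m$ fixed, whereas $C_0\sim m^{-1/2}$.

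\subsubsection{Constraints and Gradient Feedback}\label{s.ext}

Suppose that the learner and the offline optimum must stay in a closed convex set $\mathcal K$ that contains the initial points. For $k\ge1$, \emph{projected SPA} minimizes over $\mathcal K$ in \eqref{e.a0} and projects the right side of \eqref{e.ak} onto $\mathcal K$. The next two corollaries are proved in Appendix~\ref{a.ext}.

\begin{corollary}\label{c.proj}
Let $k\ge1$ and let $\delta$ have gain at most $\alpha$. Projected SPA has competitive ratio at most $1+\beta_k+\beta_k/(l+S)$. If $\delta$ maps $\mathcal K^p$ into $\mathcal K$, the ratio is at most $1+\beta_k$.
\end{corollary}

\begin{corollary}\label{c.grad}
Let $k=1$ and $\delta_t(y)=y_{t-1}$. On any such $\mathcal K$ there is an algorithm with competitive ratio at most $1+(2l+1)(1+\sqrt{2/m})$ whose only access to the costs in round $t$ is through $n$ gradients of $f_{t-1}$. The number $n$ depends only on $m$ and $l$.
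\end{corollary}

For $m\le1\le l$ this is $O(l/\sqrt m)$. It matches the lower bound of Senapati and Vaze \cite{sv} and disproves their conjectured lower bound of $\Omega(l/m)$.

\subsection{Tightness: Linear Switching Cost and Long Memory}

Theorem~\ref{t.main}(b) follows from a result that applies to every linear map. Let $\delta_t(y)=\sum_{i=1}^pC_iy_{t-i}$ with $C_i\in\mathbb R^{d\times d}$, and fix a horizon $T$ known to the learner. After subtracting the trajectory with zero switching cost, we may assume that the initial points are zero. For $1\le t\le T$, define quadratic forms in $x_{1:t}=(x_1,\dots,x_t)$ by
\begin{align*}
A_t(x_{1:t})&=m\sum_{\tau\le t-k}\|x_\tau\|^2+\sum_{\tau\le t}\|w_\tau(x)\|^2,\\
B_t(x_{1:t})&=\min_{x_{t+1},\dots,x_T}\Big\{l\sum_{\tau>t-k}\|x_\tau\|^2+\sum_{\tau>t}\|w_\tau(x)\|^2\Big\},
\end{align*}
where $\tau$ ranges over $\{1,\dots,T\}$. The form $A_t$ is positive definite, and $B_t$ is positive semidefinite. Informally, $A_t$ is the least that the adversary pays to hide a displacement until round $t$, and $B_t$ is the most that the displacement can then cost the learner.

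\begin{theorem}\label{t.linear}
For every linear $\delta$ and every known horizon $T$, the optimal competitive ratio, with or without randomization, is
\[
1+\max_{1\le t\le T}\ \max_{x_{1:t}\ne0}\frac{B_t(x_{1:t})}{A_t(x_{1:t})}.
\]
\end{theorem}

The worst map in Theorem~\ref{t.main} puts all its weight on the latest action. If $\alpha>1$ and the weight is spread over older actions, errors grow more slowly.

\begin{theorem}\label{t.profile}
Fix $L_1,\dots,L_p\ge0$ with $\alpha=\sum_iL_i>0$, and let $\rho>0$ solve $\sum_iL_i\rho^{-i}=1$. For $k\ge1$, the optimal competitive ratio over all maps $\delta$ with these Lipschitz constants is $\Theta(G_k(\rho)^2)$, with constants that depend only on $m,l,L_1,\dots,L_p$. It is at most
\begin{equation}\label{e.profile}
\left(1+G_k(\rho)\sqrt{\big(l+(1+\alpha)^2\big)\big(1+\alpha^2/m\big)}\right)^2 .
\end{equation}
\end{theorem}

Since $\sum_{i=1}^pL(1+L)^{-i}<1$, we have $\rho<1+L$ for every $p$. The base in \eqref{e.old}, by contrast, grows like $p^2$.

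\section{Proofs}

We begin with the upper bound in Theorem~\ref{t.main}. We then prove Theorem~\ref{t.linear}, from which the remaining lower bounds follow.

\subsection{Proof of Theorem \ref{t.main}(a)}

The hitting costs enter the proof only through the following lemma.

\begin{lemma}\label{l.prox}
Let $F=F_t$. Then $\sqrt F$ is $\sqrt l$-Lipschitz, and for all $x,y$ and $b>0$,
\begin{equation}\label{e.smooth}
F(x)+\frac lb\|x-y\|^2\ge\frac{F(y)}{1+b}.
\end{equation}
If $\theta>0$ and $a$ minimizes $F+\theta\|\cdot-y\|^2$ over a closed convex set $\mathcal K$, then for all $x\in\mathcal K$,
\begin{equation}\label{e.prox}
F(x)+\theta\|x-y\|^2\ge\frac{F(y)}{1+l/\theta}+(m+\theta)\|x-a\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Smoothness gives $0\le f_t(x-\nabla f_t(x)/l)\le f_t(x)-\|\nabla f_t(x)\|^2/(2l)$, so $\|\nabla f_t(x)\|^2\le lF(x)$. Hence
\[
F(y)\le F(x)+2\langle\nabla f_t(x),y-x\rangle+l\|y-x\|^2\le\big(\sqrt{F(x)}+\sqrt l\,\|y-x\|\big)^2 .
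\]
This proves the Lipschitz claim, and \eqref{e.smooth} follows by Cauchy--Schwarz. By strong convexity, the left side of \eqref{e.prox} is at least $F(a)+\theta\|a-y\|^2+(m+\theta)\|x-a\|^2$. Now apply \eqref{e.smooth} at the point $a$ with $b=l/\theta$.
\end{proof}

We also use two elementary identities. For $Q>0$,
\begin{equation}\label{e.inf}
\min_\xi\Big\{\|x-\xi\|^2+\frac Q{\alpha^2}\|\xi-z\|^2\Big\}=R(Q)\|x-z\|^2 .
\end{equation}
For $u,u'>0$ and $y=(uz+u'z')/(u+u')$,
\begin{equation}\label{e.two}
u\|x-z\|^2+u'\|x-z'\|^2=(u+u')\|x-y\|^2+\Big(\frac1u-\frac1{u+u'}\Big)^{-1}\|y-z\|^2 .
\end{equation}

The next lemma is the main step. In it, $x$ stands for the comparator's action and $\xi$ for the comparator's value of $\delta$. Treating $\xi$ as a free variable removes the nonlinearity.

\begin{lemma}\label{l.round}
For every $t$ and all $x,\xi\in\mathbb R^d$, the iterates of SPA satisfy
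\[
F_t(x)+\|x-\xi\|^2+\sum_{j=0}^k\Delta_j\Big(\frac{\|\xi-\delta_t(a^j)\|^2}{\alpha^2}-\|x-a_t^j\|^2\Big)
\ge\frac{F_t(y_t)+\|w_t(y)\|^2}{\gamma}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $t$, so that $w_t(y)$ becomes $y-z^k$.

\emph{The case $k\ge1$.} For $0\le j<k$ define
\begin{align*}
E_j(x)&=\min_\xi\Big\{\|x-\xi\|^2+\alpha^{-2}\sum_{i=j}^k\Delta_i\|\xi-z^i\|^2\Big\},\\
D_j(x)&=\theta\|x-y\|^2+\sum_{i=j+1}^k\Delta_i\|x-a^i\|^2 .
\end{align*}
We first show that $E_j-D_j$ is constant. Expanding the sum in $E_j$ around its weighted mean $\bar z^j$ and using \eqref{e.inf}, we get
\begin{equation}\label{e.E}
E_j(x)=r_j\|x-\bar z^j\|^2+\alpha^{-2}\sum_{i=j}^k\Delta_i\|\bar z^j-z^i\|^2 .
\end{equation}
The weights in $D_j$ add up to $\theta+P_{j+1}=r_j$. By \eqref{e.aj}, \eqref{e.ak} and $\theta+\Delta_k=r_{k-1}$, the weighted sum of its centers is
\[
(\theta+\Delta_k)y+\sum_{i=j+1}^{k-1}\Delta_ia^i
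=r_{k-1}\bar z^{k-1}+\sum_{i=j+1}^{k-1}\big(r_{i-1}\bar z^{i-1}-r_i\bar z^i\big)=r_j\bar z^j .
\]
So $E_j$ and $D_j$ have the same quadratic and linear terms. Call their difference $c_j$.

Next we compare these constants. For $1\le j<k$, the definitions give $E_{j-1}\ge E_j$ everywhere and $D_{j-1}(a^j)=D_j(a^j)$. Evaluating at $a^j$ yields $c_{j-1}\ge c_j$. Hence $c_0\ge c_{k-1}$.

To compute $c_{k-1}$, evaluate at $y=\bar z^{k-1}$, where $D_{k-1}$ vanishes. By \eqref{e.E}, and by \eqref{e.two} with $u=\Delta_k=P_k$ and $u+u'=P_{k-1}$,
\[
c_{k-1}=\Big(\frac{\alpha^2}{P_k}-\frac{\alpha^2}{P_{k-1}}\Big)^{-1}\|y-z^k\|^2 .
\]
Lemma~\ref{l.weights} gives $P_k=S/\beta$, and so $r_{k-1}=(l+S)/\beta$. Also $\alpha^2/P_{k-1}=1/r_{k-1}-1$. Therefore, by \eqref{e.PS2},
\[
\frac{\alpha^2}{P_k}-\frac{\alpha^2}{P_{k-1}}=1+\beta\Big(\frac{\alpha^2}S-\frac1{l+S}\Big)=\gamma .
\]
We have shown that, whatever the vectors $z^0,\dots,z^k$ are,
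\begin{equation}\label{e.quad}
E_0(x)\ge(\theta+\Delta_k)\|x-y\|^2+\sum_{i=1}^{k-1}\Delta_i\|x-a^i\|^2+\frac{\|y-z^k\|^2}\gamma .
\end{equation}
Finally, $\Delta_0=P-R(P)+\theta=m+\theta$ and $1+l/\theta=\gamma$. So \eqref{e.prox} and \eqref{e.a0} give
\begin{equation}\label{e.hit}
F(x)+\theta\|x-y\|^2\ge\frac{F(y)}\gamma+\Delta_0\|x-a^0\|^2 .
\end{equation}
Adding \eqref{e.quad} and \eqref{e.hit} proves the lemma in this case.

\emph{The case $k=0$.} Here $\Delta_0=P=S/\beta$. Write $r=R(P)$ and $z=z^0$. By \eqref{e.k0}, $\hat a-y=\sigma(\hat a-z)$, so $\nabla f(\hat a)+\theta(\hat a-y)=0$. Thus \eqref{e.prox} holds with $a=\hat a$. Moreover, $y$ is the mean of $z$ and $\hat a$ with weights $r$ and $m+\theta$, whose sum is $P+\theta=(l+S)/\beta$. Since
\[
\frac1r-\frac1{P+\theta}=1+\beta\Big(\frac{\alpha^2}S-\frac1{l+S}\Big)=\gamma,
\]
identity \eqref{e.two} reads
\[
r\|x-z\|^2+(m+\theta)\|x-\hat a\|^2=(P+\theta)\|x-y\|^2+\|y-z\|^2/\gamma .
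\]
Adding \eqref{e.prox} gives $F(x)+r\|x-z\|^2-P\|x-y\|^2\ge(F(y)+\|y-z\|^2)/\gamma$. The claim now follows from \eqref{e.inf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}(a)]
Let $x$ be any trajectory. Apply Lemma~\ref{l.round} to the pair $(x_t,\delta_t(x))$ and sum over $t\le T$. (The updates define $a^j_t$ for all $t\le T$, even if the game ends before the learner computes them.) We obtain
\[
\frac{J(y)}\gamma\le J(x)+\sum_{j=0}^k\Delta_j\sum_{t=1}^T\Big(\frac{\|\delta_t(x)-\delta_t(a^j)\|^2}{\alpha^2}-\|x_t-a_t^j\|^2\Big).
\]
Each $\Delta_j$ is positive, and each inner sum is nonpositive by \eqref{e.gain}. Hence $J(y)\le\gamma J(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{t.linear}}

\emph{Lower bound.} Fix $t$ and $x=x_{1:t}\neq0$ with $b=B_t(x)/A_t(x)>0$. Define a trajectory $u$ by $u_{1:t}=(1+1/b)x$ and $u_\tau=\delta_\tau(u)$ for $\tau>t$. Draw a uniform sign $s\in\{-1,1\}$ and set
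\[
F_\tau(z)=m\|z\|^2\quad(\tau\le t-k),\qquad F_\tau(z)=l\|z-su_\tau\|^2\quad(\tau>t-k).
\]
For $\tau>t$ we have $w_\tau(y)=w_\tau(y-su)$. So the least value of $J$ among trajectories that begin with $y_{1:t}$ is
\begin{equation}\label{e.split}
A_t(y_{1:t})+B_t(y_{1:t}-su_{1:t}).
\end{equation}
Neither the shapes nor $f_1,\dots,f_{t-k}$ depend on $s$. Hence the learner's first $t$ actions are independent of $s$, and averaging \eqref{e.split} over $s$ gives
\[
\mathbb EJ(y)\ge B_t(u_{1:t})=\frac{(1+b)^2}bA_t(x).
\]
Substituting $sx$ for $y_{1:t}$ in \eqref{e.split} shows that, for either sign,
\[
\min J\le A_t(x)+\frac{B_t(x)}{b^2}=\frac{1+b}bA_t(x).
\]
So the learner's ratio is at least $1+b$ on one of the two instances.

\emph{Upper bound.} Let $b>0$ satisfy $B_t\le bA_t$ for all $t$. We construct a deterministic $(1+b)$-competitive algorithm. The learner knows the following functions in round $t$:
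\begin{align*}
J_t(x_{1:t})&=\sum_{\tau\le t-k}F_\tau(x_\tau)+\sum_{\tau\le t}\|w_\tau(x)\|^2,\\
\Psi_t(x_{1:t},y_{1:t})&=J_t(x_{1:t})-\frac{J_t(y_{1:t})}{1+b}-\frac{B_t(x_{1:t}-y_{1:t})}b .
\end{align*}
It chooses $y_t$ so that $\Psi_t(x_{1:t},y_{1:t})\ge0$ for every $x_{1:t}$. We show by induction that this is possible, starting from $B_0=0$ and $\Psi_0=0$.

First suppose that $y_t$ may depend on $x_{1:t}$, and write $e=x-y$. Choose $y_t$ so that $e_t$ is the first point of the minimizing continuation in $B_{t-1}(e_{1:t-1})$. Then
\[
B_{t-1}(e_{1:t-1})=l\|e_{t-k}\|^2+\|w_t(e)\|^2+B_t(e_{1:t}),
\]
where terms with index $t-k$ are omitted if $t\le k$. It follows that
\begin{align*}
\Psi_t-\Psi_{t-1}={}&\Big[F_{t-k}(x_{t-k})+\frac lb\|e_{t-k}\|^2-\frac{F_{t-k}(y_{t-k})}{1+b}\Big]\\
&+\Big[\|w_t(x)\|^2+\frac{\|w_t(e)\|^2}b-\frac{\|w_t(y)\|^2}{1+b}\Big].
\end{align*}
The first bracket is nonnegative by \eqref{e.smooth}. The second is nonnegative by Cauchy--Schwarz, since $w_t(y)=w_t(x)-w_t(e)$. So the closed set $Y(x_{1:t})=\{y_t:\Psi_t\ge0\}$ is nonempty for each $x_{1:t}$.

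We now remove the dependence on $x_{1:t}$. The function $\Psi_t$ is continuous and concave in $y_t$. It is convex in $x_{1:t}$, because $J_t-A_t$ is convex and $A_t-B_t/b$ is positive semidefinite. Let $X$ be the convex hull of finitely many points $x_{1:t}$. Since $\Psi_t\le J_t(x_{1:t})-\|w_t(y)\|^2/(1+b)$, one closed ball contains $Y(x_{1:t})$ for every $x_{1:t}\in X$. For a continuous convex-concave function on a product of compact convex sets, the minimum and maximum commute \cite{sion}. Hence a single $y_t$ satisfies $\Psi_t\ge0$ on all of $X$. The compact sets $Y(x_{1:t})$ therefore have the finite intersection property, and so have a common point. This completes the induction.

At the end of the game, $B_T(e)=l\sum_{\tau>T-k}\|e_\tau\|^2$. Applying \eqref{e.smooth} to each $\tau>T-k$ gives $J(x)-J(y)/(1+b)\ge\Psi_T(x,y)\ge0$ for every $x$.\qed

\subsection{Proof of Theorem \ref{t.main}(b)}

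Apply Theorem~\ref{t.linear} with $\delta_t(y)=\alpha y_{t-1}$, $T=2n+k$ and $t=n+k$. Restrict $x$ to one coordinate axis. Dynamic programming backward from round $T$ gives
\[
B_t=l\sum_{j=1}^kx_{n+j}^2+S^{(n)}x_{n+k}^2,\qquad
S^{(0)}=0,\quad S^{(i+1)}=\frac{\alpha^2(l+S^{(i)})}{1+l+S^{(i)}} .
\]
This does not involve $x_1,\dots,x_{n-1}$. Minimizing $A_t$ over those variables in turn, using \eqref{e.inf}, leaves
\[
P^{(n)}x_n^2+\sum_{j=1}^k(x_{n+j}-\alpha x_{n+j-1})^2,\qquad
P^{(1)}=m+1,\quad P^{(i+1)}=m+R(P^{(i)}).
\]
Each recursion iterates a bounded, continuous, increasing map of $[0,\infty)$ with a unique fixed point. Thus $S^{(n)}\to S$ and $P^{(n)}\to P$. Evaluating at a maximizer of \eqref{e.beta} and letting $n\to\infty$ gives the lower bound $1+\beta_k$.\qed

\subsection{Proof of Theorem \ref{t.profile}}

\emph{Upper bound.} In round $t$, let $W=\{\tau\ge1:t-k<\tau\le t\}$. Put $s_\tau=v_\tau$ for $1\le\tau\le t-k$ and $s_\tau=\delta_\tau(s)$ for $\tau\in W$, and play $y_t=s_t$. This is the extrapolation performed by the inner loop of iROBD, started from the minimizers instead of the ROBD iterates.

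Fix a trajectory $x$. For $\tau\ge1$ put $\epsilon_\tau=\|x_\tau-v_\tau\|$ and $q_\tau=\|w_\tau(x)\|+\sum_iL_i\epsilon_{\tau-i}$. Let both be zero for $\tau\le0$. For $\tau\in W$,
\[
\|s_\tau-x_\tau\|\le q_\tau+\sum_{i:\,\tau-i\in W}L_i\|s_{\tau-i}-x_{\tau-i}\| .
\]
Since $\sum_iL_i\rho^{-i}=1$, induction on $\tau$ gives $\|s_\tau-x_\tau\|\le\sum_{\tau'\in W,\,\tau'\le\tau}\rho^{\tau-\tau'}q_{\tau'}$. In particular $\|y_t-x_t\|\le\sum_{j=0}^{k-1}\rho^jq_{t-j}$.

Write $\|\cdot\|_2$ for the $\ell_2$ norm over rounds $1,\dots,T$. Minkowski's inequality, the bound $m\epsilon_\tau^2\le F_\tau(x_\tau)$ and Cauchy--Schwarz give
\[
\|y-x\|_2\le G_k(\rho)\big(\|w(x)\|_2+\alpha\|\epsilon\|_2\big)\le G_k(\rho)\sqrt{(1+\alpha^2/m)J(x)} .
\]
Each $\sqrt{F_t}$ is $\sqrt l$-Lipschitz, and $\|w(y)-w(x)\|_2\le(1+\alpha)\|y-x\|_2$. Hence
\[
\sqrt{J(y)}\le\sqrt{J(x)}+\sqrt{l+(1+\alpha)^2}\,\|y-x\|_2,
\]
and \eqref{e.profile} follows.

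\emph{Lower bound.} If $\rho<1$, then $G_k(\rho)$ is bounded and there is nothing to prove. Otherwise apply Theorem~\ref{t.linear} with $\delta_t(y)=\sum_iL_iy_{t-i}$ and $T=t=k$. On one coordinate axis, $A_k=\sum_\tau w_\tau(x)^2$ and $B_k=l\sum_\tau x_\tau^2$.

If $\rho=1$, take $x_\tau=\tau$ for $\tau\ge1$. Then $0\le w_\tau(x)=\sum_iL_i\min\{i,\tau\}\le p$, so $B_k/A_k\ge lk^2/(3p^2)$. If $\rho>1$, take $x_\tau=\rho^\tau$ for $\tau\ge1$. Then $0\le w_\tau(x)\le\rho^p$ for $\tau\le p$, and $w_\tau(x)=0$ for $\tau>p$. So $B_k/A_k\ge l\rho^{2k}/(p\rho^{2p})$.\qed

\section{Connection to Online Control}

The changes of variables in \cite{shi,pan} carry our result over to control. Let $x_0$ be known, and consider the objective $\sum_{t=1}^T\big(f_t(x_t)+\frac12\|u_{t-1}\|^2\big)$, with $f_t$ as before. The controller chooses $u_{t-1}$ knowing $f_1,\dots,f_{t-k}$. It is compared with the best control sequence in hindsight.

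\begin{corollary}
There is a $(1+\beta_k)$-competitive policy in each of the following settings.
\begin{enumerate}
\item[(i)] Nonlinear dynamics $x_{t+1}=\phi(x_t)+u_t$, where $\phi$ is known and $\alpha$-Lipschitz.
\item[(ii)] Linear dynamics $x_{t+1}=Cx_t+u_t+\omega_t$, where $C$ is known, $\|C\|\le\alpha$, the disturbances $\omega_t$ are adversarial, $k\ge1$, and $u_{t-1}$ is chosen after observing the states up to $x_{t-k}$.
\end{enumerate}
The ratio cannot be improved for $\phi(x)=\alpha x$ or for $C=\alpha I$.
\end{corollary}

\begin{proof}
Setting (i) is our model with $y=x$ and $\delta=\phi$. For (ii), put $\zeta_0=0$, $\zeta_{t+1}=C\zeta_t+\omega_t$ and $y_t=x_t-\zeta_t$. Then $u_{t-1}=y_t-Cy_{t-1}$, and the hitting cost is $f_t(\cdot+\zeta_t)$. The controller knows $y$ from its own inputs, so observing $x_{t-k}$ reveals $\zeta_{t-k}$. This is again our model with delay $k$. Both claims follow from Theorem~\ref{t.main}, taking $\omega=0$ for the lower bound in (ii).
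\end{proof}

\section{Concluding Remarks}

We have determined the optimal competitive ratio under feedback delay in terms of the curvature of the hitting costs and the gain of the switching map. The ratio grows exponentially with the delay only when the gain exceeds one.

Some finer questions remain. For a prescribed list $L_1,\dots,L_p$ with $p>1$, Theorem~\ref{t.profile} is tight only up to a factor independent of $k$. The algorithm of Theorem~\ref{t.linear} is defined by a convex feasibility problem in each round, and we do not give a closed form for it. We also do not know whether the extra term in Corollary~\ref{c.proj} is needed when $\delta$ can leave the action set.

\appendix

\section{Proof of Lemma \ref{l.weights}}\label{a.weights}

For $k=0$ the claim is $\beta_0=S/P$, which is immediate from \eqref{e.beta}. Let $k\ge1$. For $\eta\ge0$ define $Q_0=P$ and $Q_{j+1}=R(\max\{Q_j,0\})-l\eta$. Then $Q_k$ is continuous in $\eta$, positive at $\eta=0$, and always less than $1$. So there is an $\eta>0$ with $Q_k=S\eta$. For this $\eta$ every $Q_j$ is positive, because a nonpositive term would make all later terms negative.

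Completing the square gives, for $0\le j<k$,
\[
Q_jx_j^2+(x_{j+1}-\alpha x_j)^2=(Q_{j+1}+l\eta)x_{j+1}^2+(\alpha^2+Q_j)\Big(x_j-\frac{\alpha x_{j+1}}{\alpha^2+Q_j}\Big)^2 .
\]
Summing over $j$ shows that the denominator of \eqref{e.beta} equals $\eta$ times the numerator plus a sum of squares. The squares all vanish if we put $x_k=1$ and solve backward. Hence $\eta=1/\beta$, so $Q_j=P_j$ and $P_k=S/\beta$.

Finally, $P_1=P_0-m-\theta<P_0$. Since $R$ is strictly increasing, induction gives $P_{j+1}<P_j$ for all $j<k$.\qed

\section{Proof of Corollary \ref{c.size}}\label{a.size}

For $k=0$ we have $\beta_0=\Gamma_0=S/P$. For $k=1$, minimizing the denominator of \eqref{e.beta} over $x_0$ leaves $R(P)x_1^2$, so $\beta_1=(l+S)C_0$.

For any $k\ge1$, substitute $u_0=\sqrt Px_0$ and $u_j=x_j-\alpha x_{j-1}$. Then $\beta_k$ is the squared operator norm of the map $(u_0;u_{1:k})\mapsto(\sqrt l\,x_{1:k};\sqrt Sx_k)$. The four blocks of this map have squared norms
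\[
\frac{l\alpha^2}PG_k(\alpha^2),\qquad l\|N\|^2,\qquad\frac SP\alpha^{2k},\qquad S\,G_k(\alpha^2),
\]
where $N$ is the $k\times k$ lower triangular matrix with $N_{ij}=\alpha^{i-j}$ for $i\ge j$. The number $\beta_k$ is at least each of these and at most their sum. The two-sided estimate, with $19=16+3$, therefore follows from
\[
G_k(\alpha)/4\le\|N\|\le G_k(\alpha).
\]

The upper bound holds because all row and column sums of $N$ are at most $G_k(\alpha)$. For the lower bound, suppose first that $\alpha\le1$. Testing on the all-ones vector and using Chebyshev's sum inequality gives $\|N\|\ge\frac1k\sum_{j<k}(k-j)\alpha^j\ge G_k(\alpha)/2$.

If $\alpha>1$, let $q=1/\alpha$. Reversing the rows of $N$ gives $\alpha^{k-1}H$, where $H_{ij}=q^{i+j}\mathbf 1[i+j<k]$ for $0\le i,j<k$. For the vector with entries $e_i=q^i$,
\[
e^\top He=\sum_{i+j<k}q^{2(i+j)}\ge\tfrac12\|e\|^4,
\]
because $(i,j)\mapsto(k-1-i,k-1-j)$ sends each omitted term of $\|e\|^4$ to a larger included one. Also $\|e\|^2=G_{2k}(q)/(1+q)\ge G_k(q)/2$. Thus $\|N\|\ge\alpha^{k-1}G_k(q)/4=G_k(\alpha)/4$.

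Inequality \eqref{e.simple} follows from $\beta_k\le\Gamma_k$, using $S<\alpha^2$, $G_k(\alpha^2)\le G_k(\alpha)^2$, and $1+\alpha^2G_k(\alpha^2)=G_{k+1}(\alpha^2)\ge\alpha^{2k}$.\qed

\section{Proofs of Corollaries \ref{c.proj} and \ref{c.grad}}\label{a.ext}

\begin{proof}[Proof of Corollary~\ref{c.proj}]
We need Lemma~\ref{l.round} only for $x\in\mathcal K$, and for such $x$ inequality \eqref{e.hit} still holds. Inequality \eqref{e.quad} holds with $\tilde y=\bar z^{k-1}$ in place of its projection $y$.

If $\delta$ maps $\mathcal K^p$ into $\mathcal K$, then both $x$ and $z^k$ lie in $\mathcal K$. Replacing $\tilde y$ by $y$ can then only decrease the right side of \eqref{e.quad}, and the proof proceeds unchanged.

In general, use $\|x-\tilde y\|^2\ge\|x-y\|^2+\|y-\tilde y\|^2$ and $\theta+\Delta_k=r_{k-1}$. By Cauchy--Schwarz,
\[
r_{k-1}\|y-\tilde y\|^2+\frac{\|\tilde y-z^k\|^2}\gamma\ge\frac{\|y-z^k\|^2}{\gamma+1/r_{k-1}} .
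\]
So Lemma~\ref{l.round} holds for $x\in\mathcal K$ with $\gamma$ replaced by $\gamma+1/r_{k-1}=1+\beta+\beta/(l+S)$. Summing over $t$ as before completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.grad}]
Compute the constants of projected SPA with $\alpha=1$ and with $(m/2,2l)$ in place of $(m,l)$. Thus $\theta=2l/\beta$ and $\Delta_0=m/2+\theta$. By Corollary~\ref{c.size},
\[
\beta=(2l+S)(1+1/P)\le(2l+1)\big(1+\sqrt{2/m}\big).
\]
Let $a^*$ be the exact minimizer over $\mathcal K$ in \eqref{e.a0}. Let $a^0$ instead be the result of $n$ projected gradient steps on that objective, started at $y$, with step size $1/(l+\theta)$. The standard contraction estimate gives $\|a^0-a^*\|^2\le(1-m/l)^n\|y-a^*\|^2$. It suffices to check \eqref{e.hit} for $x\in\mathcal K$, since the analysis uses no other property of $a^0$.

With the true parameters $m$ and $l$, inequality \eqref{e.prox} reads
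\[
F(x)+\theta\|x-y\|^2\ge\frac{F(y)}{1+\beta/2}+(m+\theta)\|x-a^*\|^2 .
\]
Taking $x=y$ shows that $(m+\theta)\|y-a^*\|^2\le F(y)$. By Young's inequality,
\begin{align*}
\Delta_0\|x-a^0\|^2&\le(m+\theta)\|x-a^*\|^2+(m+\theta)(1+2\theta/m)\|a^0-a^*\|^2\\
&\le(m+\theta)\|x-a^*\|^2+(1+2\theta/m)(1-m/l)^nF(y).
\end{align*}
So \eqref{e.hit} holds as soon as
\[
(1+2\theta/m)(1-m/l)^n\le\frac1{1+\beta/2}-\frac1{1+\beta}.
\]
The right side is positive, and $\beta$ and $\theta$ depend only on $m$ and $l$. A finite $n=n(m,l)$ therefore suffices.
\end{proof}

\end{document}
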